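\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Amp}{\mathcal{P}_{\mathrm{Amp}}}
\newcommand{\Vecp}{\mathcal{P}_{\mathrm{Vec}}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Analysis of Shuffle Private Linear Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chowdhury and Zhou showed that a batched version of LinUCB attains
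$\widetilde O(T^{3/5})$ regret in the shuffle model of differential privacy. They
analyzed two protocols, one with Gaussian and one with binomial noise, and derived
their privacy from a general amplification theorem and a vector summation theorem.
We give a short, self-contained proof of the privacy and regret guarantees of both
protocols. Privacy of the Gaussian protocol follows from exchanging two variables in
an integral. Privacy of the binomial protocol follows from translating the set of
revealing outputs. The cost of batching follows from $\det(I+A)\ge 1+\operatorname{tr}A$.
The proof covers the original noise levels and parameter ranges, and it saves a
logarithmic factor in the stated cost of privacy.
\end{abstract}

\section{Introduction}

A linear contextual bandit runs for $T$ rounds. In round $t$ a user arrives with a
context $c_t$, which may depend arbitrarily on the past. The learner picks an action
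$a_t\in\mathcal X$ and receives a reward $y_t$ with
\[
  \E[y_t\mid \text{past},c_t,a_t]=\inner{\theta^*}{\phi(c_t,a_t)},
\]
where the feature map $\phi$ is known and $\theta^*\in\R^d$ is not. The learner wants
to minimize
\[
  \Reg(T)=\sum_{t=1}^T\Big[\max_{a\in\mathcal X}\inner{\theta^*}{\phi(c_t,a)}
  -\inner{\theta^*}{\phi(c_t,a_t)}\Big].
\]

Contexts and rewards are personal data, and the price of protecting them depends on
whom the users trust. Private versions of LinUCB have regret $\widetilde O(\sqrt T)$
with a trusted server \cite{SS18} and $\widetilde O(T^{3/4})$ with no trusted party
\cite{ZCH20}. In the \emph{shuffle model} \cite{CSU19,EFM19}, users trust only a device
that permutes their messages. Chowdhury and Zhou \cite{CZ22} proved that this is
enough for regret $\widetilde O(T^{3/5})$. Their main result (Theorems 3.2 and 3.5
there) gives a privacy guarantee and a regret bound for each of two protocols, $\Amp$
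and $\Vecp$.

Their proof rests on three larger arguments. The privacy of $\Amp$ comes from the
amplification theorem of \cite{FMT21}, which passes from approximate to pure local
privacy, decomposes the other users' messages into ``clones'', and compares the
resulting counts. The privacy of $\Vecp$ comes from \cite{CJMP22}, which combines an
instance-dependent scalar guarantee with a variant of advanced composition. The regret
bound compares the batched design matrices with sequential ones, counts the rounds in
which the comparison fails, and applies the elliptical potential lemma to the rest.
One may ask:
\begin{center}
\emph{Can these guarantees be proved directly from the definitions, in a few pages?}
\end{center}
We do this by replacing each of the three arguments with one elementary step.
\begin{itemize}
\item \textbf{A swap} (Lemma~\ref{lem:swap}). Exchanging two variables of integration
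moves a change in one user's data onto any other user. The average of the resulting
identities over a batch of $B$ users involves $B$ martingale differences, and this
gives the amplification factor $1/\sqrt B$. The lemma applies directly to Gaussian noise.
\item \textbf{A translation} (Lemma~\ref{lem:bin}). Apart from a negligible tail, the
outputs at which binomial noise reveals too much have a translate that is $2/\delta$
times as likely. Their probability is therefore at most $\delta/2$. All coordinates
are handled at once, with no composition theorem.
\item \textbf{One determinant per batch} (Lemma~\ref{lem:regret}). We charge the regret
of a whole batch to the growth of a determinant during that batch. No sequential
process is needed for comparison.
\end{itemize}
We assume no result about bandits or about private mechanisms. The outside tools are
textbook inequalities (H\"older, Hoeffding, Ville) and a net of the sphere.

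\medskip\noindent\textbf{Related work.}
Tenenbaum et al.\ \cite{TKMS23} reach $\widetilde O(\sqrt T)$ regret using
logarithmically many concurrent shufflers, and Sarmasarkar \cite{Sar26} treats
generalized linear rewards. Both use the summation protocol of \cite{CJMP22} as a
building block.

The idea of swapping the distinguished user with a random one is due to Erlingsson et
al.\ \cite{EFM19}, who analyze it through subsampling and advanced composition. The
privacy blanket of \cite{BBGN19} reduces amplification to a sum of independent
variables by a mixture decomposition, and \cite{TL26} studies this reduction
asymptotically beyond pure local privacy. Permuted samples are also compared through
likelihood ratios in compound decision theory \cite{GR09}. The statement closest to
Lemma~\ref{lem:swap} is an $L^2$ bound of Han and Niles-Weed \cite{HNW24}, proved with
matrix permanents. We have not seen the identity \eqref{eq:swap} used to prove
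amplification. The H\"older step that follows it is familiar from R\'enyi privacy
\cite{Mir17}.

Bounds like Lemma~\ref{lem:bin} are known \cite{ASY18,ZTD26}. Those proofs expand the
privacy loss and then apply concentration inequalities, and our contribution is only
the translation argument. An additive cost of order $dB$ for batching is also known
\cite{HZZ20}, and \cite{CZ22} obtains it by the counting method of \cite{WZG21}. We use
instead a block potential inequality from episodic control \cite{KKL20}. Our confidence
sets are the standard ones: the regularizer absorbs the privacy noise as in
\cite{SS18}, and the Gaussian mixture of \cite{AYPS11} controls the reward noise.

\section{Shuffle Privacy over Batches}

A user's data consist of her context and the reward she would give to each action.
Every user appears in one round, and two data sets are \emph{neighbors} if they differ
in one user. Users are served in batches. Each user applies a local randomizer, a
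shuffler permutes the messages of the batch uniformly at random, and an analyzer
receives the result. A user's messages depend only on her own data, fresh randomness,
and the shuffler's outputs for earlier batches.

\begin{definition}[Shuffle differential privacy (SDP)]
A protocol is $(\epsilon,\delta)$-SDP if the laws $P,Q$ of the sequence of all shuffler
outputs on any two neighbors satisfy $Q(\cE)\le e^\epsilon P(\cE)+\delta$ for every
event $\cE$.
\end{definition}

\begin{remark}[One batch suffices]\label{rem:one}
Suppose the changed user is in batch $m$. The outputs before batch $m$ have the same
law on both data sets. Given these outputs, the inputs of batch $m$ differ in one user,
and all later outputs are the same randomized function of the output of batch $m$. So
it is enough to verify the definition for a single batch with fixed inputs.
\end{remark}

\section{The Algorithm and Its Guarantees}

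The assumption, the algorithm and the two protocols below are those of \cite{CZ22}. As
there, $T=MB$ for a batch size $B$ and an integer $M$. We take $T\ge2$. The symbol
$\|\cdot\|$ denotes the Euclidean or operator norm, $\|x\|_A^2=x^\top Ax$, and
$O(\cdot)$ hides only absolute constants.

\begin{assumption}[Boundedness]
Throughout, $y_t\in[0,1]$, $\|\theta^*\|\le1$ and $\|\phi(c,a)\|\le1$ for all $t,c,a$.
\end{assumption}

\subsection{Algorithm: Batched LinUCB with Noisy Sums}

Let $x_t=\phi(c_t,a_t)$ and $D=d(d+3)/2$. Let $z_t\in[-1,1]^D$ list the entries of
$x_ty_t$ and the entries of $x_tx_t^\top$ on and above the diagonal, so that
$\|z_t\|\le\sqrt2$. Start with $V_0=\lambda I$ and $u_0=0$, and write
$\hat\theta_m=V_m^{-1}u_m$. Batch $m=1,\dots,M$ proceeds as follows.
\begin{enumerate}
\item Each user $t$ of the batch plays an action that maximizes\footnote{If $V_{m-1}$
is not positive definite, she plays a fixed default action.}
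\[
  \inner{\phi(c_t,a)}{\hat\theta_{m-1}}+\beta_{m-1}\|\phi(c_t,a)\|_{V_{m-1}^{-1}},
\]
and sends a randomized encoding of $z_t$ to the shuffler.
\item The analyzer estimates the sum of the $z_t$ over the batch. It reads the estimate
as a vector and a symmetric matrix, and adds these to $u_{m-1}$ and $V_{m-1}$ to obtain
$u_m$ and $V_m$.
\end{enumerate}

We say that a protocol has \emph{noise level} $\tau$ if its estimate is
$\sum_t(z_t+\xi_t)$, where
\begin{equation}\label{eq:tau}
  \E\big[e^{\inner{w}{\xi_t}}\mid\text{past},z_t\big]\le e^{\tau^2\|w\|^2/(2B)}
  \qquad\text{for all }w\in\R^D .
\end{equation}
Given $\tau$ and a confidence level $\alpha\in(0,1]$, we always set
\begin{equation}\label{eq:params}
\begin{gathered}
  \lambda=20\,\tau\sqrt M\big(\sqrt d+\sqrt{\log(M/\alpha)}\big),\\
  \beta_m=\sqrt{2\log(2/\alpha)+\Gamma_m}+3\sqrt\lambda,\qquad
  \Gamma_m=d\log\Big(1+\frac{2mB}{d\lambda}\Big).
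\end{gathered}
\end{equation}
These are the choices in \cite[Section 3]{CZ22}, with the constants made explicit.

\subsection{Achieving SDP via Gaussian Noise}

In $\Amp$, user $t$ sends $z_t+\xi_t$ with $\xi_t\sim\mathcal N(0,\sigma^2I_D)$, and the
analyzer adds up the messages. The vector and matrix parts may be shuffled together or
separately.

\begin{theorem}[Performance under Gaussian noise]\label{thm:amp}
Let $\alpha,\delta\in(0,1]$ and $0<\epsilon\le\sqrt{\log(2/\delta)/B}$, and put
\[
  \sigma=\frac{4\sqrt{2\log(2.5B/\delta)\log(2/\delta)}}{\epsilon\sqrt B},
  \qquad \tau=\sigma\sqrt B .
\]
With $\Amp$, the algorithm is $(O(\epsilon),O(\delta))$-SDP, and with probability at
least $1-\alpha$,
\[
  \Reg(T)=O\Big(dB\log T+
  \frac{\log^{1/4}(2.5B/\delta)\log^{1/4}(2/\delta)}{\epsilon^{1/2}B^{1/4}}\,
  d^{3/4}T^{3/4}\log(T/\alpha)\Big).
\]
\end{theorem}

\subsection{Achieving SDP via Binomial Noise}

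The protocol $\Vecp$ has integer parameters $g$ and $b$. For each coordinate $j$, user
$t$ sends $g+b$ bits labeled $j$. The number of ones among them is
\[
  \big\lfloor g(1+z_{t,j})/2+U_{t,j}\big\rfloor+\mathrm{Bin}(b,1/4),
\]
where $U_{t,j}$ is uniform on $[0,1)$ and all draws are independent.\footnote{The
pseudocode in \cite{CZ22} shifts entries to $[0,2]$ without halving them, which
requires $2g+b$ bits. Our proof also covers that convention; see
Remark~\ref{rem:scale}.} The first term is an unbiased rounding. If the analyzer
receives $C_j$ ones labeled $j$, it outputs $\frac2g(C_j-Bb/4)-B$ in coordinate $j$.

\begin{theorem}[Performance under binomial noise]\label{thm:vec}
Let $\alpha\in(0,1]$, $\epsilon\in(0,15]$ and $\delta\in(0,1/2)$, and put
\[
  g=\big\lceil\max\{2\sqrt B,d,4\}\big\rceil,\qquad
  b=\Big\lceil\frac{24\cdot10^4\,g^2\log^2(4(d^2+1)/\delta)}{\epsilon^2B}\Big\rceil,\qquad
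  \tau=\frac{\sqrt{B(b+1)}}{g}.
\]
With $\Vecp$, the algorithm is $(\epsilon,\delta)$-SDP, and with probability at least
$1-\alpha$,
\[
  \Reg(T)=O\Big(dB\log T+\frac{\log^{1/2}(d^2/\delta)}{\epsilon^{1/2}B^{1/4}}\,
  d^{3/4}T^{3/4}\log(T/\alpha)\Big).
\]
\end{theorem}

\begin{remark}
Theorems~\ref{thm:amp} and~\ref{thm:vec} give Theorems 3.2 and 3.5 of \cite{CZ22} and
their sharper restatements B.1 and C.1, in which the second term has one more factor
$\log T$. For fixed $d$, the choice $B=\Theta(T^{3/5})$ yields regret
$\widetilde O(T^{3/5}/\sqrt\epsilon)$ throughout the respective ranges of $\epsilon$.
\end{remark}

\subsection{Key Steps: Overview}

The regret analysis uses the protocol only through \eqref{eq:tau}. Both bounds are
therefore instances of the next lemma, which is proved in Appendix~\ref{app:regret}.

\begin{lemma}[Regret]\label{lem:regret}
If the protocol has noise level $\tau\ge1$, then with probability at least $1-\alpha$,
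\[
  \Reg(T)=O\big(dB\log T+\sqrt\tau\,B^{-1/4}d^{3/4}T^{3/4}\log(T/\alpha)\big).
\]
\end{lemma}

Condition \eqref{eq:tau} does not require the errors of different users to be
independent. This matters for $\Vecp$, where the rounding errors depend on the actions
and hence on earlier noise.

Each privacy proof starts from what the shuffler hides. Under $\Amp$, every test
available to the analyzer is symmetric in the users, and this permits the swap
(Appendix~\ref{app:amp}). Under $\Vecp$, the analyzer learns only a vector of counts.
The logarithm of its mass function has small second differences, so a steep slope at
one point persists for many steps. This permits the translation
(Appendix~\ref{app:vec}).

\section{Concluding Remarks}

\noindent\textbf{Smaller noise.}
The proof of Theorem~\ref{thm:amp} works with $\log(2/\delta)$ in place of
$\log(2.5B/\delta)$. The proof of Theorem~\ref{thm:vec} works with the first power of
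the logarithm in $b$, which replaces $\log^{1/2}(d^2/\delta)$ by
$\log^{1/4}(d^2/\delta)$ in the regret.

\medskip\noindent\textbf{Other randomizers.}
Lemma~\ref{lem:swap} also applies to any $\epsilon_0$-locally private randomizer, with
$\gamma=e^{\epsilon_0}-1$. Its constants and its growth for large $\epsilon_0$ are worse
than those of \cite{FMT21}, which remains preferable for numerical calibration.

\appendix

\section{A Common Regret Analysis for Both Protocols}\label{app:regret}

\begin{proof}[Proof of Lemma~\ref{lem:regret}]
Let
\[
  G_m=\sum_{t\le mB}x_tx_t^\top,\qquad
  S_m=\sum_{t\le mB}x_t\big(y_t-\inner{\theta^*}{x_t}\big),\qquad
  W_m=\tfrac\lambda2I+G_m .
\]
Since $\operatorname{tr}G_m\le mB$, the AM--GM inequality for the eigenvalues gives
$\log(\det W_m/\det W_0)\le\Gamma_m$.

\emph{Privacy noise.}
Write $V_m=\lambda I+G_m+N_m$ and $u_m=G_m\theta^*+S_m+h_m$, and collect the privacy
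noise in the symmetric matrix
$\Xi_m=\left(\begin{smallmatrix}N_m&h_m\\h_m^\top&0\end{smallmatrix}\right)$.
For a unit vector $w\in\R^{d+1}$, the number $w^\top\Xi_mw$ is a linear form in
$\sum_{t\le mB}\xi_t$ whose coefficients have norm at most $\sqrt2$. By \eqref{eq:tau},
the Chernoff bound and \eqref{eq:params},
\[
  \Prob\big(|w^\top\Xi_mw|>\lambda/4\big)\le2e^{-\lambda^2/(64M\tau^2)}
  \le2e^{-6d}\alpha/M .
\]
The unit sphere has a $\frac14$-net of at most $9^{d+1}$ points, and the norm of a
symmetric matrix $\Xi$ is at most twice the maximum of $|w^\top\Xi w|$ over such a net
\cite[Sections 4.2 and 4.4]{Ver18}. By a union bound, with probability at least
$1-\alpha/2$,
\begin{equation}\label{eq:good1}
  \|\Xi_m\|\le\lambda/2\qquad\text{for all }m\le M .
\end{equation}

\emph{Reward noise.}
For each $w\in\R^d$, Hoeffding's lemma shows that
$\exp(\inner{w}{S_m}-\frac12\|w\|_{G_m}^2)$ is a supermartingale starting at $1$. So is
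its average over $w\sim\mathcal N(0,W_0^{-1})$, which equals
$(\det W_0/\det W_m)^{1/2}\exp(\frac12\|S_m\|_{W_m^{-1}}^2)$. By Ville's inequality,
this average never exceeds $2/\alpha$ with probability at least $1-\alpha/2$, and then
\begin{equation}\label{eq:good2}
  \|S_m\|_{W_m^{-1}}^2\le2\log(2/\alpha)+\Gamma_m\qquad\text{for all }m\le M .
\end{equation}

\emph{Optimism.}
Assume \eqref{eq:good1} and \eqref{eq:good2}. Then
$V_m\succeq W_m\succeq\frac\lambda2I$ and $\|h_m-N_m\theta^*\|\le\lambda$. From
$V_m(\hat\theta_m-\theta^*)=S_m+(h_m-N_m\theta^*)-\lambda\theta^*$ we get
\[
  \|\hat\theta_m-\theta^*\|_{V_m}\le\|S_m\|_{W_m^{-1}}+2\lambda\sqrt{2/\lambda}\le\beta_m .
\]
So in batch $m$ the index of $a_t$ is at least the best mean reward, and it exceeds the
mean reward of $a_t$ by at most $2\beta_{m-1}\|x_t\|_{V_{m-1}^{-1}}$. The regret of
round $t$ is thus at most $\min\{2,\,2\beta_M\|x_t\|_{W_{m-1}^{-1}}\}$.

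\emph{One determinant per batch.}
Let $A_m=W_{m-1}^{-1/2}(W_m-W_{m-1})W_{m-1}^{-1/2}\succeq0$. Its trace is the sum of
$\|x_t\|^2_{W_{m-1}^{-1}}$ over batch $m$. Put $s_m=\min\{1,\operatorname{tr}A_m\}$. The
regret of batch $m$ is at most $2Bs_m$ if $s_m=1$, and at most $2\beta_M\sqrt{Bs_m}$
otherwise, by Cauchy--Schwarz. Moreover,
\[
  s_m\le2\log(1+\operatorname{tr}A_m)\le2\log\det(I+A_m)
  =2\log\frac{\det W_m}{\det W_{m-1}} .
\]
Hence $\sum_ms_m\le2\Gamma_M$, and Cauchy--Schwarz over the batches gives
\begin{equation}\label{eq:final}
  \Reg(T)\le4B\Gamma_M+2\beta_M\sqrt{2T\Gamma_M}.
\end{equation}

If $M\le d$, the lemma holds because $\Reg(T)\le2T\le2dB$. Otherwise $d\le\sqrt{Md}$,
and \eqref{eq:params} with $\tau\ge1$ gives $\Gamma_M=O(d\log T)$ and
$\beta_M^2=O(\tau\sqrt{Md}\,\log(T/\alpha))$. Substituting these and $M=T/B$ into
\eqref{eq:final} proves the lemma.
\end{proof}

\section{Analysis of the Gaussian Protocol}\label{app:amp}

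\subsection{The Swap Lemma}

For a real random variable $X$ and $k\ge2$, write $\|X\|_k=(\E|X|^k)^{1/k}$. Martingale
differences $Y_1,\dots,Y_B$ in $L^k$ satisfy the standard inequality \cite{Rio09}
\begin{equation}\label{eq:rio}
  \|Y_1+\dots+Y_B\|_k^2\le(k-1)\sum\nolimits_i\|Y_i\|_k^2 .
\end{equation}
For completeness, here is the inductive step. Let $S\not\equiv0$ and $\E[Y\mid S]=0$,
and put $X_t=S+tY$ and $\psi(t)=\|X_t\|_k^2>0$. Then $\psi'(0)=0$. Concavity of
$u\mapsto u^{2/k}$ and H\"older's inequality give
$\psi''(t)\le2(k-1)\|X_t\|_k^{2-k}\,\E[|X_t|^{k-2}Y^2]\le2(k-1)\|Y\|_k^2$. Hence
$\psi(1)\le\psi(0)+(k-1)\|Y\|_k^2$.

\begin{lemma}[Swap]\label{lem:swap}
Let $k\ge2$, and let $q,p_1,\dots,p_B$ be positive probability densities such that
$\int|\tilde f/f-1|^kf\le\gamma^k$ for any two of them, $f$ and $\tilde f$. Let
$P=p_1\otimes p_2\otimes\dots\otimes p_B$ and $Q=q\otimes p_2\otimes\dots\otimes p_B$.
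Then every symmetric measurable function $F$ with values in $[0,1]$ satisfies
\[
  \E_QF-\E_PF\le2\gamma(1+\gamma)\sqrt{k/B}\;(\E_PF)^{1-1/k}.
\]
\end{lemma}

\begin{proof}
Draw $(X_1,\dots,X_B)\sim P$, and let
\[
  Y_i=\frac{p_i(X_1)}{p_1(X_1)}\cdot\frac{q(X_i)-p_1(X_i)}{p_i(X_i)} .
\]
We claim that
\begin{equation}\label{eq:swap}
  \E_P[FY_i]=\E_QF-\E_PF\qquad\text{for every }i=1,\dots,B .
\end{equation}
For $i=1$ this holds because $Y_1=dQ/dP-1$. For $i\ge2$ the left side is
\[
  \int F(w)\,p_i(w_1)\,(q-p_1)(w_i)\prod_{j\ne1,i}p_j(w_j)\,dw .
\]
Exchanging $w_1$ and $w_i$ leaves $F$ unchanged and turns this into the right side.

Since $\int(q-p_1)=0$, we have $\E[Y_i\mid X_1,\dots,X_{i-1}]=0$, so the $Y_i$ are
martingale differences. The two factors of $Y_i$ are independent (the first equals $1$
when $i=1$), and their $L^k$ norms are at most $1+\gamma$ and $2\gamma$. By
\eqref{eq:rio}, the average $\bar Y=\frac1B\sum_iY_i$ satisfies
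$\|\bar Y\|_k\le2\gamma(1+\gamma)\sqrt{k/B}$. Averaging \eqref{eq:swap} over $i$ and
applying H\"older's inequality with $0\le F\le1$, we obtain
$\E_QF-\E_PF=\E_P[F\bar Y]\le\|\bar Y\|_k(\E_PF)^{1-1/k}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:amp}}

\begin{proof}
The protocol has noise level $\tau=\sigma\sqrt B\ge1$, so the regret bound follows from
Lemma~\ref{lem:regret}.

For privacy, consider one batch (Remark~\ref{rem:one}), and number the users so that
the changed one is first. Put $L=\log(2/\delta)$, $k=4L\ge2$ and
$s=\epsilon\sqrt{B/L}\le1$. Then $\sigma\ge2\sqrt{2k}/s$. Any two message densities
$f,\tilde f$ are Gaussians whose means are at most $2\sqrt2$ apart. Under $f$ we
therefore have $\tilde f/f=e^X$, where $X=r\zeta-r^2/2$ with $\zeta\sim\mathcal N(0,1)$
and $0\le r\le s/\sqrt k$. By convexity, $|e^X-1|\le e^{|X|}-1\le se^{|X|/s}$, so
\[
  \E|e^X-1|^k\le s^k\,\E e^{\sqrt k|\zeta|+1/2}\le2s^ke^{(k+1)/2}\le(3s)^k .
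\]
Thus Lemma~\ref{lem:swap} applies with $\gamma=3s$, and
$2\gamma(1+\gamma)\sqrt{k/B}\le48\epsilon$.

Fix an event $\cE$, and let $F$ be the probability that the shuffler's output lies in
$\cE$, given the $B$ messages. This function is symmetric. With $a=\E_PF$, the weighted
AM--GM inequality gives $a^{1-1/k}=(ea)^{1-1/k}(e^{1-k})^{1/k}\le ea+e^{1-k}/k$. Hence
\[
  \E_QF\le a+48\epsilon\,a^{1-1/k}
  \le(1+131\epsilon)\,a+131\,\frac{\epsilon}{k}\,e^{-k}
  \le e^{131\epsilon}\,\E_PF+3\delta ,
\]
where the last step uses $\epsilon\le\sqrt L\le k/3$ and $e^{-k}\le\delta/16$. So the
algorithm is $(131\epsilon,3\delta)$-SDP.
\end{proof}

\section{Analysis of the Binomial Protocol}\label{app:vec}

\subsection{The Translation Lemma}

\begin{lemma}[Translation]\label{lem:bin}
Let $\epsilon,\delta\in(0,1]$, $v\in\mathbb Z^D$, $L\ge\log(4D/\delta)$ and
$n\ge128\|v\|^2L/\epsilon^2$. If $K$ has $D$ independent $\mathrm{Bin}(n,1/4)$
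coordinates, then $\Prob(K\in\cE)\le e^\epsilon\,\Prob(K+v\in\cE)+\delta$ for every
$\cE\subseteq\mathbb Z^D$.
\end{lemma}

\begin{proof}
We may assume $v\ne0$. Let $\pi$ be the mass function of $K$, and call $w$ \emph{bad}
if $\pi(w)>e^\epsilon\pi(w-v)$. It suffices to show that the bad points have mass at
most $\delta$. By Hoeffding's inequality, the mass outside the box $[3n/16,5n/16]^D$ is
at most $2De^{-n/128}\le\delta/2$.

Let $w$ be a bad point in the box, and let $k=\lceil2L/\epsilon\rceil\le3L/\epsilon$.
Since $v$ has integer entries, $k\|v\|_\infty\le k\|v\|^2\le\epsilon n/20$. So the points
$w-v,w,\dots,w+kv$ all lie in $[n/8,3n/8]^D$. Consider the slopes
\[
  \ell_i=\log\pi(w+iv)-\log\pi(w+(i-1)v),\qquad i=0,\dots,k .
\]
The logarithm of the ratio of the binomial masses at $a$ and $a-1$ is
$\rho(a)=\log\frac{n-a+1}{3a}$, and $|\rho'|\le10/n$ on $[n/8,3n/8]$. Coordinate $j$
contributes to $\ell_{i+1}-\ell_i$ a sum of $|v_j|$ terms of the form
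$\rho(a+|v_j|)-\rho(a)$. Therefore
\[
  |\ell_{i+1}-\ell_i|\le10\|v\|^2/n\le\epsilon/(2k).
\]
As $\ell_0>\epsilon$, all of $\ell_1,\dots,\ell_k$ exceed $\epsilon/2$, and so
\[
  \pi(w+kv)\ge e^{k\epsilon/2}\,\pi(w)\ge(2/\delta)\,\pi(w).
\]
Sum this over the bad points $w$ in the box. The left side adds up to at most $1$, so
these points have mass at most $\delta/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:vec}}

\begin{proof}
Put $L=\log(4(d^2+1)/\delta)=\Theta(\log(d^2/\delta))$. Given the past and $z_t$, the
coordinates of $\xi_t$ are independent. Each is $2/g$ times a sum of $b+1$ independent
centered variables, each confined to an interval of length one. Hoeffding's lemma gives
\eqref{eq:tau} with $\tau^2=B(b+1)/g^2$. Since $g^2\ge4B$, we have
$0\le\tau^2-24\cdot10^4L^2/\epsilon^2\le\frac12$. Thus $\tau\ge1$ and
$\tau=\Theta(L/\epsilon)$, and the regret bound follows from Lemma~\ref{lem:regret}.

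For privacy, consider one batch (Remark~\ref{rem:one}) in which one input changes from
$z$ to $z'$. The counts $(C_1,\dots,C_D)$ determine the multiset of labeled bits, so it
suffices to show that the counts are private. Condition on the rounding variables
$U_{t,j}$, using the same values for both data sets. The two count vectors are then
distributed as $c+K$ and $c+v+K$, where $K$ is as in Lemma~\ref{lem:bin} with $n=Bb$,
and $c,v\in\mathbb Z^D$ are fixed with $|v_j|\le\frac g2|z_j-z_j'|+1$. Since
$\|z-z'\|\le2\sqrt2$ and $D\le g^2$,
\[
  \|v\|^2\le\big(\sqrt2\,g+\sqrt D\big)^2\le6g^2,\qquad\text{and so}\qquad
  n\ge\frac{24\cdot10^4\,g^2L}{\epsilon^2}\ge\frac{128\,\|v\|^2L}{(\epsilon/15)^2}.
\]
Also $D\le d^2+1$, so $L\ge\log(4D/\delta)$. Apply Lemma~\ref{lem:bin} with
$\epsilon/15\le1$ in place of $\epsilon$, and average over the $U_{t,j}$.
\end{proof}

\begin{remark}\label{rem:scale}
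If users round $g(1+z_{t,j})$ without halving and send $2g+b$ bits, the noise level is
halved and $\|v\|^2\le15g^2$. Lemma~\ref{lem:bin} still applies with the same $b$,
because $24\cdot10^4L\ge128\cdot15\cdot15^2$.
\end{remark}

\end{document}
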